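# Sharp Information Theoretic Limits for Compressed Sensing with Bernoulli Designs and Graph-Structured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Bernoulli measurements are needed to recover a signal with structured support. Barik and Honorio proved a noiseless lower bound for one particular weighted graph model and left a logarithmic gap. We find the threshold, with its leading constant and a strong converse, for every family of supports and hence for every weighted graph. We treat both sign coefficients and arbitrary real coefficients, and show that no other non-adaptive sign design lowers these thresholds. We also find the sharp threshold at which one Bernoulli matrix recovers all signals of a model simultaneously. Finally, we determine up to constants the number of measurements needed under adversarial noise, as a function of the permitted noise amplification.

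## 1 Introduction

Many high dimensional signals have few non-zero entries, and those entries often form blocks, trees or clusters in a network. Compressed sensing uses this structure to infer a signal $\beta^*\in\mathbb R^d$ from $n\ll d$ linear measurements. Baraniuk et al. [1] described the structure by a family of allowed supports. Hegde, Indyk and Schmidt [2] introduced the weighted graph model, together with an efficient recovery algorithm.

Barik and Honorio [3] studied the necessary number of samples. Their noiseless result (Theorem 3 there) concerns a Bernoulli design and an ensemble $\mathcal F$ of $s$-sparse sign vectors on a specially constructed graph. Its proof gives $n=\Omega(\log|\mathcal F|/\log s)$. This does not say whether the factor $\log s$ is real, what the constant is, or what the answer is on a given graph.

More is known for unstructured supports, through coin weighing. For $0/1$ signals with polynomially growing sparsity, the threshold is $2s\log(d/s)/\log s$; see Feige and Lellouche [4]. For real signals, Bshouty and Mazzawi [5] proved that the optimal order for binary designs is $s+s\log(d/s)/\log s$. The closest sharp result is due to Ferber, Sah, Sawhney and Zhu [6]. They showed that the property "every $(1-\delta)n$ columns of a Bernoulli matrix are independent" has its threshold at $d=n^{1+1/(2(1-\delta))+o(1)}$.

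In this paper, we obtain sharp thresholds without any assumption on the family of supports or on the relative sizes of $s$ and $d$. The cardinality of the model does not determine the answer. What matters is the number of ways to complete a partial support with $\ell$ indices, compared with the entropy of a sum of $\ell$ random signs. Table 1 summarizes the consequences. Our theorem on simultaneous recovery extends the threshold of [6] to all sparsity levels and all structures.

**Table 1.** Noiseless recovery with sign coefficients. For real coefficients, the threshold is the maximum of $s$ and the last column. Notation and conditions are in Sections 3 to 5.

| Sparsity structure | Lower bound from [3] | Our threshold |
|---|---|---|
| Weighted graph model, worst graph | $\tilde\Omega\big(s\log\frac{\rho B}{s}+g\log\frac dg\big)$, hiding $1/\log s$ | $\Theta\big(\frac{s\log(\rho B/s)}{\log s}+\frac{g\log(d/g)}{\log g}\big)$ |
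| Binary tree | $\Omega(s/\log s)$ | $6s/\log_2 s$ |
| $k$ of $N$ blocks | $\Omega\big(\frac{s+k\log(N/k)}{\log s}\big)$ | $(s\log2+k\log\frac Nk)/h_s$ |
| Regular $s$-sparsity | $\Omega\big(\frac{s\log(d/s)}{\log s}\big)$ | $s\log(d/s)/h_s$ |

Section 2 defines the recovery problems, and Section 3 recalls the weighted graph model. Sections 4 and 5 contain the theorems and examples. The proofs are in Section 6, and Section 7 concludes.

## 2 Problem Description

### 2.1 Notation

Logarithms are natural. We write $X_S$ for the columns of $X$ indexed by $S$, and $v_S$ for the restriction of a vector. The letter $K$ denotes an absolute constant and $K_\delta$ a constant depending only on $\delta$; both may change between occurrences. Throughout, $x$ is a vector of independent uniform signs, and
$$\mathcal L(v,t)=\sup_a\mathbb P(|\langle x,v\rangle-a|\le t).$$

Let $h_\ell$ be the Shannon entropy of $x_1+\dots+x_\ell$, and put
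$$q_\ell=2^{-\ell}\binom{\ell}{\lfloor \ell/2\rfloor},\qquad p_\ell=2^{1-\ell}\binom{\ell-1}{\lfloor \ell/2\rfloor-1},\qquad c_\ell=\log\frac1{p_\ell}.$$
Here $p_\ell$ is defined for $\ell\ge2$, and we set $p_0=1$. Note that $q_{2k-1}=q_{2k}=p_{2k}$. For positive $\ell$, each of $h_\ell$, $c_\ell$ and $\log(1/q_\ell)$ is at least $\log 2$ and lies between $\frac12\log(\ell+1)$ and $\frac12\log\ell+K$.

The increment $h_{\ell+1}-h_\ell=I(x_1;x_1+\dots+x_{\ell+1})$ is non-negative, and it is non-increasing by data processing. Hence
$$1\le h_s/h_\ell\le\min\{s/\ell,\ K(1+\log(s/\ell))\}\qquad(1\le\ell\le s).\tag{1}$$

### 2.2 Observation Model

We observe $X\in\{\pm1\}^{n\times d}$ and $y=X\beta^*/\sqrt n+e$. Unless stated otherwise, $X$ is *Bernoulli*, meaning that its entries are independent uniform signs. When $e=0$ we drop the factor $1/\sqrt n$.

A *model* $\mathbb M$ is any family of subsets of $[d]$ whose largest member has size $s\ge1$. We use three signal classes:

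- $\mathcal F_{\mathbb R}$ consists of the vectors whose support belongs to $\mathbb M$.
- $\mathcal F_\pm=\mathcal F_{\mathbb R}\cap\{0,\pm1\}^d$ is the noiseless ensemble of [3].
- $\Sigma$ consists of the vectors whose support is contained in a member of $\mathbb M$.

### 2.3 Problem Setting

We consider three tasks.

- In *individual recovery* of a class $\mathcal F$ we have $e=0$, and the success probability is $\sup_{\hat\beta}\inf_{\beta^*\in\mathcal F}\mathbb P(\hat\beta(X,y)=\beta^*)$.
- *Uniform recovery* succeeds if $X$ is injective on $\Sigma$.
- *$C$-stable recovery* succeeds if some decoder satisfies $\|\hat\beta-\beta^*\|\le C\|e\|$ for all $\beta^*\in\Sigma$ and all $e$.

A task has *threshold* $n^*$ if the following holds for each fixed $\epsilon\in(0,1)$, along every sequence of models with $n^*\to\infty$. The success probability tends to $1$ when $n\ge(1+\epsilon)n^*$, and to $0$ when $n\le(1-\epsilon)n^*$.

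## 3 Weighted Graph Model (WGM)

Let $G$ be a graph on $[d]$ with edge weights in $\mathbb N$. Its weight-degree $\rho$ is the largest number of edges of equal weight at a node. The $(G,s,g,B)$-WGM of [2] consists of the node sets of the forests in $G$ that have $s$ nodes, $g$ components and total weight at most $B$. It is shown in [2] that $O(s\log(\rho B/s)+g\log(d/g))$ Gaussian measurements allow stable recovery with an absolute constant $C$.

## 4 Main Results

### 4.1 Results for Individual Recovery

Define
$$N_\ell=\max_{I\subseteq[d]}\big|\{S\in\mathbb M: I\subseteq S,\ |S\setminus I|=\ell\}\big|,\qquad \Lambda=\max_{1\le\ell\le s}\frac{\log(2^\ell N_\ell)}{h_\ell}.$$

**Theorem 1 (Noiseless Case, Sign Coefficients).** For every model, individual recovery of $\mathcal F_\pm$ has threshold $\Lambda$. Moreover, if $X$ has any distribution on $\{\pm1\}^{n\times d}$, the success probability is at most $(n+1)/\Lambda$.

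Up to a constant, the bound of [3] is the single term $\ell=s$ of $\Lambda$. Other terms can be larger by a factor of order $\log s$.

**Theorem 2 (Noiseless Case, Real Coefficients).** For every model, individual recovery of $\mathcal F_{\mathbb R}$ has threshold $\max\{s,\Lambda\}$. No distribution on sign matrices achieves vanishing error with $n\le(1-\epsilon)\max\{s,\Lambda\}$.

Thus the cost of the unknown values and the cost of the unknown support combine by a maximum rather than a sum. The theorem also covers $\Sigma$, by adding to $\mathbb M$ all subsets of its members.

### 4.2 Results for Uniform and Stable Recovery

Let $\Delta=\{F:F\subseteq S\cup S'\text{ for some }S,S'\in\mathbb M\}$, and call its members *faces*. Let $r$ be the largest size of a face, which we assume is at least $2$. Let $f_\ell$ be the number of faces of size $\ell$, and put
$$\Gamma=\max_{2\le\ell\le r}\frac{\log f_\ell}{c_\ell}.$$

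**Theorem 3 (Noiseless Case, Uniform Recovery).** For every model, uniform recovery has threshold $\max\{r,\Gamma\}$. More generally, for any family $\Delta$ closed under taking subsets, this is the threshold for all the matrices $X_F$, $F\in\Delta$, to have full column rank.

**Theorem 4 (Noisy Case).** For each $\epsilon\in(0,1)$ there is a $C_0$ such that, for every model and every $C\ge C_0$, the condition
$$n\ge(1+\epsilon)\Big(r+\max\Big\{\Gamma,\frac{\log|\Delta|}{\log C}\Big\}\Big)$$
gives $C$-stable recovery with probability $1-o(1)$ as $n\to\infty$. Conversely, for $C\ge2$, success with probability at least $1/2$ requires
$$n=\Omega\Big(r+\Gamma+\frac{\log|\Delta|}{\log C}\Big).$$

Since $\log|\Delta|\le\Gamma(\frac12\log r+K)+Kr$, Theorems 3 and 4 have the following consequence. If $r=o(\Gamma)$, $C\ge\sqrt r$ and $C\to\infty$, then stable recovery has exactly the noiseless threshold $\Gamma$.

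## 5 Specific Examples

### 5.1 Weighted graph model

**Corollary 1.** Let $2\le g\le s/2$, $B\ge s$ and $d>\rho B$, with $\rho\ge2$ even. The maximum of $\Lambda$ over all WGMs with these parameters is
$$\Theta\Big(\frac{s\log(\rho B/s)}{\log s}+\frac{g\log(d/g)}{\log g}\Big).$$

The factor $1/\log s$ in [3] is therefore unavoidable in the first term. In the second term the correct factor is $1/\log g$.

### 5.2 Tree-structured sparsity model

**Corollary 2.** For rooted $s$-node subtrees of a complete binary tree of depth at least $s$, we have $\Lambda\sim6s/\log_2s$ as $s\to\infty$. The threshold for real coefficients is $s$.

### 5.3 Block and regular sparsity models

**Corollary 3.** For unions of $k$ out of $N$ disjoint blocks of size $J$, with $s=kJ$ and $N/k\to\infty$,
$$\Lambda\sim\frac{s\log2+k\log(N/k)}{h_s}.$$
Regular sparsity is the case $J=1$. If $\Delta$ consists of all sets of size at most $r$, with $r\to\infty$ and $d/r\to\infty$, then $\Gamma\sim2r\log(d/r)/\log r$.

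Setting $r=(1-\delta)n$ gives the exponent of [6]. At the other extreme, real $2$-sparse signals have individual threshold $\frac43\log_2d$ and uniform threshold $4\log d/\log(8/3)$.

## 6 Proof of Main Results

The proofs proceed in four steps.

1. A restricted ensemble gives the lower bounds in Theorems 1 and 2.
2. Anti-concentration estimates give the matching upper bounds.
3. A second moment argument at a suitably chosen face size gives the lower bound in Theorem 3.
4. A decomposition of vectors by scale gives stability.

We fix $\epsilon$ and put $\delta=\epsilon/10$, so that $n\ge(1+\epsilon)a$ implies $a\le(1-5\delta)n$.

### 6.1 Restricted Ensemble and Lower Bounds

As in [3], we apply Fano's inequality to a restricted ensemble. We also reveal part of the support, a device familiar from support recovery [7].

Choose $\ell$ and $I$ attaining $\Lambda$. Draw $S$ uniformly from the $N_\ell$ completions of $I$. Set $\beta^*=1$ on $I$, and give it uniform signs on $S\setminus I$. This ensemble has $e^{\Lambda h_\ell}$ members.

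For every fixed sign matrix, each entry of $z=y-X\mathbf 1_I$ has the law $Q$ of $x_1+\dots+x_\ell$. Thus the mutual information between $\beta^*$ and $(X,y)$ is at most $nh_\ell$. Fano's inequality bounds the success probability by
$$\frac{nh_\ell+\log2}{\Lambda h_\ell}\le\frac{n+1}\Lambda.$$

Now let $X$ be Bernoulli and $n\le(1-\epsilon)\Lambda$. Then the $z_i$ are independent. Since $Q$ has $\ell+1$ atoms, $\log(1/Q(z_i))$ exceeds $\log(\ell+1)+t$ with probability at most $e^{-t}$. Its variance is therefore at most $Kh_\ell^2$. By Chebyshev's inequality, with probability at least $1-K/(\epsilon^2\Lambda)$ the vector $z$ lies in
$$\mathcal B=\{z:Q^{\otimes n}(z)\ge e^{-(1-\epsilon/2)\Lambda h_\ell}\}.$$
For each $X$, a decoder is correct on at most $|\mathcal B|\le e^{(1-\epsilon/2)\Lambda h_\ell}$ signals with $z\in\mathcal B$. The success probability is thus at most $K/(\epsilon^2\Lambda)+2^{-\epsilon\Lambda/2}\to0$.

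If $n<s$, put a Gaussian prior on a support of size $s$. For any design the posterior has no atoms, so recovery of $\mathcal F_{\mathbb R}$ has probability zero. This proves all the lower bounds in Theorems 1 and 2.

### 6.2 Bounds on Linear Relations

**Lemma 1.** Let $v$ have $\ell\ge1$ non-zero entries.

(a) If they all exceed $t\ge0$ in absolute value, then $\mathcal L(v,t)\le q_\ell$.

(b) The entropy of $\langle x,v\rangle$ is at least $h_\ell$.

(c) If $\ell\ge2$, then $\mathbb P(\langle x,v\rangle=0)\le p_\ell$. Equality holds for $(1,\dots,1)$ when $\ell$ is even, and for $(2,1,\dots,1)$ when $\ell$ is odd.

*Proof.* These facts are known. Part (a) is due to Erdős [8]. He also proved that any $j$ atoms of $\langle x,v\rangle$ have at most the mass of the $j$ largest binomial atoms. Schur concavity of entropy then gives (b), as in [9].

For (c), assume that the entries are positive. The solutions, viewed as subsets of $[\ell]$, form an antichain closed under complements. Choose a set of size at most $\ell/2$ from each complementary pair. Any two chosen sets intersect, since otherwise one would lie strictly inside the complement of the other. By [10], an intersecting antichain of such sets has at most $\binom{\ell-1}{\lfloor\ell/2\rfloor-1}$ members. The equality cases are direct computations. ∎

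We also use an observation of Odlyzko [11]. Suppose a vector in $\mathbb R^n$ has independent entries whose atoms are at most $\alpha$. Then it lies in a fixed $k$-dimensional subspace with probability at most $\alpha^{n-k}$, because some $k$ coordinates determine the others.

The next lemma shows that free real coefficients do not change the leading exponent. It follows the division into structured and unstructured vectors used for random matrix singularity [12]. We need the following inverse theorem.

**Theorem (Nguyen and Vu [13, Theorems 2.1 and 2.4]).** Fix $a>0$ and $\eta\in(0,1)$, and let $m$ be large. If $v\in\mathbb R^m$ and $\mathcal L(v,0)\ge m^{-a}$, then all but $\eta m$ entries of $v$ lie in a set $\{\sum_{i\le k}z_ig_i:z_i\in\mathbb Z,\ |z_i|\le M_i\}$, with real $g_i$ and integers $M_i$, where
$$k=O_{a,\eta}(1),\qquad\prod_i(2M_i+1)=O_{a,\eta}\big(\mathcal L(v,0)^{-1}m^{-k/2}\big).$$

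**Lemma 2.** There is an $L_\delta$ with the following property. Let $L_\delta\le m\le(1-\delta)n$, let $A$ be an $n\times m$ Bernoulli matrix, and fix $z\in\mathbb R^n$. Then
$$\mathbb P\big(\operatorname{rank}A=m\text{ and }Av=z\text{ for some }v\text{ with no zero entry}\big)\le e^{-(1-\delta)nh_m}.$$

*Proof.* First consider solutions that lie in a fixed subspace of dimension $j$ and satisfy $\mathcal L(v,0)\le\alpha$. If $A$ is injective, some $j$ rows determine $v$ within that subspace. The remaining rows are independent of these. So such solutions contribute at most
$$2^n\alpha^{n-j}.\tag{2}$$
Taking $j=m$, solutions with $\mathcal L(v,0)\le m^{-1/\delta}$ contribute at most $2^nm^{-n}$.

By Lemma 1(a), the other solutions fall into $O(\delta^{-1}\log m)$ classes $\alpha/2<\mathcal L(v,0)\le\alpha$, with $m^{-1/\delta}\le\alpha\le m^{-1/2}$. Apply the inverse theorem with $a=2/\delta$ and $\eta=\delta/4$. It gives $k\le k_0(\delta)$, and $k\ge1$ because the entries are non-zero. Hence $\prod_i(2M_i+1)\le Z:=K_\delta/(\alpha\sqrt m)$.

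Record $k$, the numbers $M_i$, and for each entry either its integer coordinates or the fact that it is exceptional. There are at most $k_0(2Z)^{m+k_0}$ records. Given the record, only the generators and the exceptional entries are free. So $v$ lies in a fixed subspace of dimension at most $k_0+\delta m/4\le\delta n/2$.

Put $n'=(1-\delta/2)n\ge m+k_0$. By (2), the class contributes at most
$$k_0(2Z)^{m+k_0}2^n\alpha^{n'}\le k_02^n(2Z\alpha)^{n'}\le K_\delta^n\,m^{-n'/2}.$$
Summing over the classes and using $h_m\le\frac12\log m+K$ proves the lemma. ∎

### 6.3 Bound on the Inference Error: Theorems 1 and 2

We have $\Lambda\le(1-5\delta)n$, and in the real case also $s\le(1-5\delta)n$. With $N_0=1$, the definition of $\Lambda$ gives $2^\ell N_\ell\le e^{\Lambda h_\ell}$ for all $\ell\ge0$. In particular $s=O(n\log n)$. Let $L$ be a large integer depending only on $\delta$.

Call a set $S$ *balanced* if, for every $U\subseteq S$ with $|U|\le2L$, each sign pattern occurs in at least $(1-\delta)2^{-|U|}n$ rows of $X_U$. The decoder returns any signal $\beta'$ of the class that has balanced support $T'$ and satisfies $X\beta'=y$. In the real case it also requires $X_{T'}$ to have full column rank.

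Let $T$ be the true support. By Hoeffding's inequality and a union bound over polynomially many sets, $T$ is balanced with probability $1-o(1)$. In the real case, $X_T$ is rank deficient with probability at most $2^{s-n}$, by Odlyzko's bound. It remains to exclude competitors $\beta'\ne\beta^*$. Write $v=\beta'-\beta^*$.

**Competitors with $|\operatorname{supp}v|\le2L$.** Put $U=T'\setminus T$ and $W=T\cap\operatorname{supp}v$, so that $X_Uv_U=-X_Wv_W$. If $T$ is balanced, then $X_W$ contains every sign pattern and is injective. Thus $U\ne\emptyset$.

The event $Xv=0$ depends on $v$ only through its zero set in $\{\pm1\}^{U\cup W}$. There are at most $2^{4^L}$ such sets. For each one we fix a representative $v$ with support $U\cup W$.

Condition on $z=-X_Wv_W$, and let $Q$ be the law of $\langle x,v_U\rangle$. If $U$ is balanced and $X_Uv_U=z$, then each value $a$ occurs at least $(1-\delta)nQ(a)$ times in $z$. For such a $z$, Lemma 1(b) gives
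$$\mathbb P(X_Uv_U=z)=\prod_iQ(z_i)\le e^{-(1-\delta)nh_{|U|}}.$$
There are polynomially many choices of $W$ and of $T\setminus T'\subseteq W$. Given these and $|U|$, there are at most $N_{|U|}\le e^{\Lambda h_{|U|}}$ choices of $T'$. The total probability is at most $n^{O_L(1)}2^{-4\delta n}$.

**Remaining competitors, sign coefficients.** Let $m=|\operatorname{supp}v|>2L$ and $I=\{i\in T:\beta'_i=\beta^*_i\}$. Both $T\setminus I$ and $T'\setminus I$ have size at most $m$. The number of competitors with this $m$ is therefore at most $(s+1)^{m+1}e^{\Lambda h_m}$. It is also at most $|\mathcal F_\pm|\le(s+1)e^{\Lambda h_s}$.

Use the first bound when $m\le n/\log^2n$. Otherwise use the second, noting that $h_s\le(1+o(1))h_m$. In both cases the count is at most $e^{(\Lambda+o(n))h_m}$. Each competitor fits the data with probability at most $q_m^n\le e^{-(1-\delta)nh_m}$. The sum over $m\le2s$ tends to zero, which proves Theorem 1.

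**Remaining competitors, real coefficients.** Put $D=T\setminus T'$ and $V=T'\cap\operatorname{supp}v$. These sets partition $\operatorname{supp}v$, and
$$X_Vv_V=X_D\beta^*_D.$$
Each element of $T$ lies in $D$, in $V$ or in neither, and $T'\setminus T\subseteq V$. Hence at most $3^s(s+1)e^{\Lambda h_m}$ pairs $(T',V)$ have $|V|\le m$.

If $|V|=m>L$, we condition on $X_D$. Since $X_V$ must have full column rank, Lemma 2 bounds the probability for the pair by $e^{-(1-\delta)nh_m}$.

If $|V|\le L$, then $|D|>L$, and we condition on $X_V$. The vector $X_D\beta_D^*$ must lie in a fixed subspace of dimension at most $L$. This has probability at most $q_L^{n-L}\le e^{-(1-\delta)nh_L}$ for large $n$.

Choose $L$ so that also $\delta h_L\ge\log3$. The total is then at most $(s+1)^22^{-3\delta n}$, which proves Theorem 2. ∎

### 6.4 Proof of Theorem 3

The differences of vectors in $\Sigma$ are exactly the vectors supported on faces. So it is enough to prove the statement about column ranks.

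#### 6.4.1 Upper bound

**Lemma 3.** Fix $L$ and suppose $\Gamma\le(1-5\delta)n$. There is a $\kappa=\kappa(L,\delta)>0$ such that, with probability $1-o(1)$, every $v$ supported on a face of size at most $L$ satisfies $\|Xv\|\ge\kappa\sqrt n\|v\|$.

*Proof.* Call a row pattern of $X_F$ frequent if it occurs at least $\eta2^{-L}n$ times. If the frequent patterns span $\mathbb R^F$, the inequality follows, because there are only finitely many spanning sets of patterns.

Otherwise some non-zero vector is orthogonal to at least $(1-\eta)n$ rows. Its support is a face of size $\ell$ with $2\le\ell\le L$. By Lemma 1(c) and a union bound over zero sets, the probability of this is at most
$$\sum_{\ell=2}^Lf_\ell\,2^{2^L}\binom n{\lfloor\eta n\rfloor}p_\ell^{(1-\eta)n}.$$
Since $f_\ell\le p_\ell^{-\Gamma}$, the sum tends to zero when $\eta=\eta(\delta)$ is small. ∎

Now let $r,\Gamma\le(1-5\delta)n$ and take $L$ large. In a minimal dependent face of size $\ell>L$, the first column is a combination, with non-zero coefficients, of the other $\ell-1$ columns, which are independent. By Lemma 2, such a face exists with probability at most
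$$\sum_{L<\ell\le r}f_\ell e^{-(1-\delta)nh_{\ell-1}}\le n2^{-3\delta n}.$$
Lemma 3 handles the smaller faces.

#### 6.4.2 Lower bound

If $n<r$, there is nothing to prove. Deleting rows preserves dependence, so we may assume $r\le n=\lfloor(1-\epsilon)\Gamma\rfloor$.

**Choice of a face size.** Put $\gamma=\epsilon/40$ and $\mu_\ell=f_\ell p_\ell^n$. Define weights
$$w_\ell=\prod_{i=1}^\ell R_i,\qquad R_i=\begin{cases}i^2\log n,&i\le\gamma n,\\ n^\gamma,&i>\gamma n.\end{cases}$$
For large $n$ and $2\le\ell\le n$,
$$\log w_\ell\le\min\{\ell,\gamma n\}(2\log\ell+\log\log n)+\mathbf 1_{\ell>\gamma n}\,\gamma n\log n\le5\gamma n\log\ell\le\tfrac\epsilon4\Gamma c_\ell.$$

Call $\ell\in[2,r]$ *eligible* if it is even or at most $\gamma n$. Some eligible $\ell$ has $\log f_\ell\ge(1-\epsilon/2)\Gamma c_\ell$. Indeed, if the maximizer $k$ in $\Gamma$ is ineligible, then $k-1$ works, because $f_k\le f_{k-1}f_2$, $f_2\le2^\Gamma$ and $c_{k-1}\sim c_k\to\infty$. For this size, $\mu_\ell/w_\ell\ge1$.

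From now on, let $\ell$ maximize $\mu_\ell/w_\ell$ among eligible sizes. Since $\mu_0=w_0=1$,
$$\mu_k/\mu_\ell\le w_k/w_\ell\qquad\text{for all even }k\in[0,r].\tag{3}$$

**Second moment.** Choose a uniform face $F$ of size $\ell$. Place the extremal vector of Lemma 1(c) on $F$, and multiply its entries by independent uniform signs to obtain $v$. Let $Z=\mathbb P(Xv=0\mid X)$, so that $\mathbb EZ=p_\ell^n$. For an independent copy $(F',v')$,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\,\omega^n,\qquad\omega=p_\ell^{-2}\,\mathbb P_x(\langle x,v\rangle=\langle x,v'\rangle=0).$$
It suffices to show $\mathbb E\omega^n\le1+o(1)$, since then $\mathbb P(Z>0)\to1$ by Cauchy–Schwarz.

Let $j=|F\cap F'|$. If $j\le1$, the symmetry $x\mapsto-x$ gives $\omega=1$. For $j\ge2$, let $k$ be the even number in $\{\ell-j,\ell-j+1\}$. Conditioning on $x_F$ gives $\omega\le q_{\ell-j}/p_\ell=p_k/p_\ell$.

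Given $F$ and $F\cap F'$, the set $F'$ is determined by any of its $k$-element subsets containing $F'\setminus F$, and such a subset is a face. So overlap $j$ has probability at most $\binom\ell jf_k/f_\ell$. By (3), its contribution to $\mathbb E\omega^n$ is at most
$$\binom\ell j\frac{\mu_k}{\mu_\ell}\le\binom\ell j\prod_{i=\ell-j+2}^{\ell}R_i^{-1}.\tag{4}$$

**The case $\ell\le\gamma n$.** Here (4) is at most $(\log n)^{1-j}/j!$. The sum over $j\ge2$ tends to zero, as required.

**The case $\ell>\gamma n$.** Now $\ell$ is even. Put $j_0=\ell/\sqrt{\log n}$. Every $R_i$ is at least $1$, and all but at most $n^\gamma$ of them are at least $n^\gamma$. So the sum of (4) over $j\ge j_0$ is at most $2^\ell n^{-\gamma j_0/2}=o(1)$.

For $j<j_0$, suppose $v$ and $v'$ agree on $a$ shared coordinates and disagree on $b$. Put $u=a-b$. Both inner products are even integers, so Fourier inversion gives
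$$p_\ell^2\omega=\frac1{\pi^2}\iint_{[-\pi/2,\pi/2]^2}(\cos\theta\cos\phi)^{\ell-j}\cos^a(\theta+\phi)\cos^b(\theta-\phi)\,d\theta\,d\phi.$$
Outside $[-\pi/4,\pi/4]^2$, the integrand is at most $2^{-\ell/4}$ in absolute value. Inside, with $t=\tan\theta\tan\phi\in[-1,1]$, it equals
$$(\cos\theta\cos\phi)^\ell(1-t)^a(1+t)^b\le(\cos\theta\cos\phi)^\ell e^{-ut}.$$

By symmetry we may replace $e^{-ut}$ by $1+(\cosh(ut)-1)$. The first summand contributes at most $p_\ell^2$. For the second, use $|t|\le2|\theta\phi|$ and $\cos\theta\le e^{-\theta^2/2}$, and integrate over $\mathbb R^2$. This gives at most $\frac2{\pi\ell}\big((1-4u^2/\ell^2)^{-1/2}-1\big)$. As $p_\ell^2\ge1/(2\ell)$ and $|u|\le j_0=o(\ell)$,
$$\omega\le1+Ku^2/\ell^2+2\ell\,2^{-\ell/4}.$$

Given $F$ and $F'$, the variable $u$ is a sum of $j$ independent signs. Hence $\mathbb Ee^{\lambda u^2}\le(1-2\lambda j)^{-1/2}$ for $0\le 2\lambda j<1$. With $\lambda=Kn/\ell^2$ we have $\lambda j_0\to0$. The overlaps $j<j_0$ therefore contribute at most $1+o(1)$ in total. ∎

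### 6.5 Proof of Theorem 4

#### 6.5.1 Upper bound

The first lemma uses random rounding, as in Livshyts [14] and Tikhomirov [15].

**Lemma 4.** Let $|F|=\ell\le n$ and $t,\alpha\in(0,1]$. The probability that some $u\in\mathbb R^F$ has $\|u\|\le1$, $\mathcal L(u,t)\le\alpha$ and $\|Xu\|\le2t\sqrt n$ is at most $K_\delta^n\,t^{-\ell}\alpha^{(1-\delta)n}$.

*Proof.* Round the entries of $u$ independently and without bias to adjacent multiples of $t/\sqrt\ell$, obtaining $u'$. Then $\|u-u'\|\le t$ and $\mathbb E\|X(u-u')\|^2\le nt^2$. So some rounding has $\|Xu'\|\le3t\sqrt n$. With $\lambda=\sqrt{2\log(1/\alpha)}$, Hoeffding's inequality gives
$$\mathcal L(u',t)\le(\lambda+2)\alpha+2e^{-\lambda^2/2}\le K_\delta\alpha^{1-\delta}.$$
There are at most $(K/t)^\ell$ lattice points of norm at most $2$. The ball of radius $3t\sqrt n$ in $\mathbb R^n$ is covered by $K^n$ cubes of side $2t$. For fixed $u'$, the vector $Xu'$ lies in a given cube with probability at most $\mathcal L(u',t)^n$. A union bound finishes the proof. ∎

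**Lemma 5.** Fix $L$, let $\tau$ be sufficiently small in terms of $L$ and $\delta$, and put $b=\log(1/\tau)$. Every unit vector $v$ satisfies one of the following.

(i) $\mathcal L(v,\tau)\le\tau^{1-\delta}$.

(ii) Some restriction $u$ of $v$ with $\ell>L$ non-zero entries, and some $t\in[\tau,1]$, satisfy $b\|v-u\|\le t$ and $\mathcal L(u,t)\le\ell^{-(1-\delta)/2}$.

(iii) Some restriction $u$ of $v$ with at most $L$ non-zero entries satisfies $\|v-u\|\le b^{-2}$.

*Proof.* Let $T(t)^2=\sum_{|v_i|\le t}v_i^2$. We first show that if $T=T(t)\ge t$, then
$$\mathcal L(v,t)/t\le K\,\mathcal L(v,T)/T.\tag{5}$$
This is an inequality of the Kolmogorov–Rogozin–Kesten type. Write $\langle x,v\rangle=Y+Y'$, where $Y'$ collects the terms with $|v_i|\le t$. The non-uniform Berry–Esseen inequality of Bikelis [16] gives
$$|\mathbb P(Y'\le zT)-\Phi(z)|\le\frac{K\sum_{|v_i|\le t}|v_i|^3}{T^3(1+|z|)^3}\le\frac{Kt}{T(1+|z|)^3},$$
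where $\Phi$ is the standard normal distribution function. Hence $\mathbb P(|Y'-a|\le t)\le K(t/T)(1+|a|/T)^{-3}$ for all $a$. Splitting the range of $Y$ into intervals of length $2T$ yields $\mathcal L(v,t)\le K(t/T)\sup_a\mathbb P(|Y-a|\le T)$. Since $\mathbb P(|Y'|\le2T)\ge3/4$, this supremum is at most $\frac43\mathcal L(v,3T)\le4\mathcal L(v,T)$. This proves (5).

Suppose $T(t)\ge bt$ throughout $[\tau,\tau^{\delta/2}]$. Starting at $\tau$, we leave this interval after at most $1+b/\log b$ applications of (5). Thus $\mathcal L(v,\tau)\le K^{1+b/\log b}\tau^{1-\delta/2}$, which gives (i).

Otherwise $T(t_0)<bt_0$ for some $t_0$ in the interval. Let $u_0$ be the restriction of $v$ to the $\ell_0$ entries with $|v_i|>t_0$, and put $D=b^{6/\delta}$. If $\ell_0\ge D$, Lemma 1(a) gives $\mathcal L(u_0,b^2t_0)\le b^3\ell_0^{-1/2}$. So (ii) holds with $t=b^2t_0$.

Now let $\ell_0<D$ and $k=\lceil\log_2D\rceil$. For small $\tau$ we have $D^{-2k-2}=e^{-O_\delta(\log^2b)}\ge b^2t_0$. Since $T(t)\le\sqrt D\,t+bt_0$ for all $t$,
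$$T(D^{-j-1})\le D^{-j}/b^2\qquad(0\le j\le2k).$$
If at most $L$ entries have $|v_i|>1/D$, the case $j=0$ gives (iii). Assume that there are more, and consider the intervals $(D^{-j-1},D^{-j}]$ for $1\le j\le2k$.

If one of them contains no $|v_i|$, take $t=D^{-j}$ and let $u$ keep the entries with $|v_i|>t$. Then (ii) follows from Lemma 1(a).

Otherwise choose one entry from each interval with even $j$. These $k$ entries belong to $u_0$. Their $2^k$ signed sums are more than $2t$ apart, where $t=D^{-2k-2}$. Hence $\mathcal L(u_0,t)\le2^{-k}<1/\ell_0$, and (ii) holds again. ∎

Let $m=\max\{\Gamma,\log|\Delta|/\log C\}$, so that $r+m\le(1-5\delta)n$. A least squares estimate over $\Sigma$ satisfies $\|X(\hat\beta-\beta^*)\|\le2\sqrt n\|e\|$. It therefore suffices to prove $\|Xv\|\ge2\sqrt n/C$ for all unit vectors $v$ supported on faces.

Choose $L$ large in terms of $\delta$, then $\tau_0$ small, and finally $C_0$ large. If $r\le\tau_0^{-2}$, Lemma 3 applied with the size bound $\lceil\tau_0^{-2}\rceil$ gives the claim. Otherwise put $\tau=\max\{2/C,r^{-1/2}\}\le\tau_0$ and $b=\log(1/\tau)$. The definition of $m$, together with $f_1\le2f_2$, gives
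$$f_\ell\le K^n\ell^{m/2},\qquad|\Delta|\le K^n\tau^{-m}.$$
The standard bound $\mathbb P(\|X_F\|>K(\sqrt n+\sqrt{|F|}+t))\le2e^{-t^2}$ [17, Theorem 4.4.5] now shows that, with probability $1-o(1)$, $\|X_F\|\le b\sqrt n$ for all faces. We work on this event.

Suppose that a unit vector $v$ on a face has $\|Xv\|<\tau\sqrt n$, and apply Lemma 5.

- In case (i), Lemma 4 bounds the probability that such a $v$ exists by
$$|\Delta|K_\delta^n\tau^{-r+(1-2\delta)n}\le(K_\delta\tau^{3\delta})^n=o(1).$$
- In case (ii), we have $\|Xu\|\le2t\sqrt n$. Round $t$ up to a power of two, which leaves $O(\log n)$ values and at most doubles $\mathcal L(u,t)$. Since $3\le\ell\le r$, we have $t^{-\ell}\le r^{\ell/2}\le\ell^{r/2}$. Lemma 4 bounds the probability by
$$\sum_{L<\ell\le r}K_\delta^n\,\ell^{(m+r-(1-2\delta)n)/2}\le n(K_\delta L^{-3\delta/2})^n=o(1).$$
- In case (iii), on the event of Lemma 3 we get $\kappa/2\le\tau+1/b$. This is false for small $\tau_0$.

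This proves the upper bound.

#### 6.5.2 Lower bound

Stability implies injectivity, so Theorem 3 gives $n\ge r$ and $n=\Omega(\Gamma)$. Taking $y$ midway between two noiseless observations shows that stability also implies
$$\|\beta-\beta'\|\le C\|X(\beta-\beta')\|/\sqrt n\qquad(\beta,\beta'\in\Sigma).\tag{6}$$

We combine (6) with a packing of $\Sigma$. The idea that the cardinality of any set family controls its geometric size is also found in Barvinok and Samorodnitsky [18].

Take a subfamily $\mathbb M'\subseteq\mathbb M$ of sets of equal size, with $H=\log|\mathbb M'|\ge\log(|\mathbb M|/(s+1))$. Since $|\Delta|\le2^r|\mathbb M|^2$ and $s\le r\le n$, it suffices to prove $H=O(n\log C)$. Assume $H>0$.

List a uniform member of $\mathbb M'$ in increasing order. For $i\in S$, let $e^{-a_i(S)}$ be the conditional probability that $i$ comes next, given the earlier elements of $S$. Then $\sum_{i\in S}a_i(S)=H$. Let $\beta^S$ be the unit vector with entries $\pm\sqrt{a_i(S)/H}$ on $S$. By averaging, the signs can be chosen so that $\|X\beta^S\|\le\sqrt n$.

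Fix $T\in\mathbb M'$. There are at most $4^s$ choices for $S\cap T$ and its positions in the list of $S$. Given these, the sum over $S$ of the product of the remaining conditional probabilities is at most $1$. Thus
$$\sum_{S\in\mathbb M'}\exp\Big(-\sum_{i\in S\setminus T}a_i(S)\Big)\le4^s.$$
If $\|\beta^S-\beta^T\|\le1/2$, the inner sum is at most $H/4$. This therefore happens for at most $4^se^{H/4}$ sets $S$.

A greedy choice gives at least $4^{-s}e^{3H/4}$ vectors that are $1/2$-separated. By (6), their images under $X/\sqrt n$ are $1/(2C)$-separated points of the unit ball. Comparing volumes gives $4^{-s}e^{3H/4}\le(1+4C)^n$, as required. ∎

### 6.6 Sample Complexity for Specific Sparsity Structures

**Proof of Corollary 1.** Fix $I$, a support $S\supseteq I$ with $|S\setminus I|=\ell$, and a forest witnessing $S\in\mathbb M$. At most $a=\min\{g,\ell\}$ components avoid $I$. Choose a node in each of them, and search the forest starting from these nodes and from $I$.

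The set $S$ is determined by the starting nodes, the number of new neighbours found at each node, the weights of the edges used, and one of $\rho$ labels per edge. Hence
$$N_\ell\le(ed/a)^a\binom{s+\ell}\ell\binom{B+\ell}\ell\rho^\ell,\qquad\log(2^\ell N_\ell)\le a\log\frac{ed}a+\ell\log\frac{8e^2\rho Bs}{\ell^2}.$$
Divide by $h_\ell\ge h_a$. The upper bound follows from (1) and the boundedness of $(1+\log\lambda)^2/\lambda$ on $[1,\infty)$, used at $\lambda=g/a$ and $\lambda=s/\ell$.

For the lower bound we use a circulant graph like the one in [3]. Put $D=\frac\rho2\lfloor B/s\rfloor$. On $\mathbb Z_d$, join $i$ to $i+t$ with weight $\lceil2t/\rho\rceil$, for $1\le t\le D$. Since $d>2sD$, the weight-degree is $\rho$.

The $D^{s-g}$ forward paths from $0$ with $s-g$ steps have distinct node sets and weight at most $B$. Adding the singletons $-1,\dots,-(g-1)$ gives $2^sN_s\ge(4D)^{s/2}\ge(\rho B/s)^{s/2}$. Fixing one path and varying the singletons gives
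$$2^{g-1}N_{g-1}\ge2^{g-1}\binom{d-s+g-1}{g-1}\ge(d/g)^{g-1}.$$
The terms $\ell=s$ and $\ell=g-1$ of $\Lambda$ give the claim. ∎

**Proof of Corollary 2.** Here $N_s$ is a Catalan number, so $\log N_s\sim s\log4$. The same search, started from $I$ and the root, gives $N_\ell\le\min\{4^s,2^\ell\binom{s+\ell}\ell\}$. Terms with $\ell\le s/\log^3s$ are $o(s/\log s)$. For the other terms, $h_\ell\sim\frac12\log s$. Thus $\Lambda\sim2s\log8/\log s$. ∎

**Proof of Corollary 3.** Put $\lambda=s/\ell$. A partial support of size $s-\ell$ leaves at most $k/\lambda$ blocks undetermined. Hence
$$\log(2^\ell N_\ell)\le\lambda^{-1}\big(s\log2+k\log(e\lambda N/k)\big),$$
with asymptotic equality at $\lambda=1$. For bounded $\lambda$, the first bound in (1) shows that the term $\ell$ of $\Lambda$ is at most $1+o(1)$ times the term $\ell=s$. For large $\lambda$, the second bound shows that the ratio is at most $K(1+\log\lambda)^2/\lambda<1$.

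The estimate of $\Gamma$ is the same, with $\lambda=r/\ell$ and $\log\binom d\ell\le\lambda^{-1}r\log(e\lambda d/r)$. Here $c_r/c_\ell\to1$ for bounded $\lambda$, and $c_r/c_\ell\le K(1+\log\lambda)$ always. ∎

## 7 Concluding Remarks

We have determined the noiseless sample complexity of Bernoulli designs to first order for every sparsity model, for both individual and uniform recovery. This closes the gap in the noiseless theorem of [3]. With adversarial noise, our bounds match up to constants for all large $C$, and to first order in the regime described after Theorem 4.

Our decoders use exhaustive search, and we have not treated Gaussian designs or one-bit observations. For individual recovery, the Bernoulli design is optimal among non-adaptive sign designs. For uniform recovery, the best constant attainable by a specially constructed sign matrix is not determined here.
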